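\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lh}{\mathsf{L}h}
\newcommand{\Dh}{\mathsf{D}h}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\textbf{Existence of Non-Negative Unbiased Estimators\\[2pt] of the Solution to Zakai's Equation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when the solution to Zakai's equation has a non-negative, almost surely unbiased estimator that reads the observation path at finitely many times. For an elliptic signal and a smooth sensor function $h$, in any dimension, we give a necessary and sufficient condition. The times available for reading must include the terminal time and have full Lebesgue measure, so no hierarchy of fixed grids will do. In addition, $h$ must satisfy two explicit geometric conditions at the initial state. When the Jacobian of $h$ is surjective there, our estimator has finite variance and finite expected cost. It is a coupled sum whose truncation level is chosen by randomly probing the data.
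\end{abstract}

\section{Introduction}

Fix $T>0$. On a probability space $(\Omega,\mathcal F,\mathbb P)$, let a signal $X$ in $\R^{d_x}$ and an observation $Y$ in $\R^{d_y}$ solve
\begin{align*}
dY_t&=h(X_t)\,dt+dB_t, & Y_0&=0,\\
dX_t&=b(X_t)\,dt+\sigma(X_t)\,dW_t, & X_0&=x_*,
\end{align*}
with independent Brownian motions $B$ and $W$. Let $\Pb$ be the usual equivalent measure, under which $X$ keeps its law and $Y$ is an independent Brownian motion. With $\mathcal Y_T=\sigma(Y_s:s\le T)$, the solution to Zakai's equation is
\[
\gamma_T(\varphi)=\Eb\Big[\varphi(X_T)\exp\Big\{\int_0^Th(X_s)^*dY_s-\frac12\int_0^T|h(X_s)|^2ds\Big\}\Big|\mathcal Y_T\Big].
\]
We take $\varphi$ bounded and Lipschitz with $\inf\varphi>0$. The main case is the likelihood $\gamma_T(1)$.

Ruzayqat and Jasra \cite{rj} construct estimators whose conditional mean given $\mathcal Y_T$ is exactly $\gamma_T(\varphi)$, although each run looks at $Y$ at only finitely many dyadic times. These estimators are built from differences and can be negative. The sign matters, since pseudo-marginal algorithms \cite{ar} take non-negative estimates as input. Our question is: \emph{for which models, and with access to the data at which times, does $\gamma_T(\varphi)$ have a non-negative unbiased estimator?}

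The general theory suggests a negative answer. Jacob and Thiery \cite{jt} prove that no algorithm converts arbitrary real-valued unbiased estimates of a number into a non-negative unbiased estimate of its exponential, and their positive results need known bounds. Here $\gamma_T(\varphi)$ is an average of exponentials of linear functionals of $Y$, and finitely many readings give no bound on $Y$. For a diffusion that one simulates oneself, exact sampling at finite expected cost is now available in every dimension \cite{bjl}, but $Y$ is given to us. For high-frequency data, constant volatility and gradient drift, Fearnhead et al.\ \cite{fprs} obtain positive particle weights from Wald's identity. Those weights are unbiased up to a common unknown factor, which is enough for filtering but does not give $\gamma_T(1)$. For Cox process observations, \cite{jsc} set negative estimates to zero and bound the bias. We know of no earlier treatment of the question above.

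Let $\mathsf L$ be the generator of $X$, and let $S\subset[0,T]$ be the Borel set of times at which $Y$ may be read. Under the regularity assumptions of Section \ref{sec:model}, Theorem \ref{thm:main} states that a non-negative unbiased estimator exists \emph{if and only if}
\begin{itemize}
\item[(\textbf{C1})] $\Lh(x_*)$ lies in the range of the Jacobian $\nabla h(x_*)$;
\item[(\textbf{C2})] $h(x_*)$ lies in the interior of the convex hull of $h(\R^{d_x})$;
\item[(\textbf{C3})] $S$ contains $T$ and has full Lebesgue measure in $[0,T]$.
\end{itemize}
So no change of coupling or randomization can repair the sign in \cite{rj} while the readings stay dyadic. Reading at continuously distributed times does repair it when (C1) and (C2) hold. Both hold if $\nabla h(x_*)$ has rank $d_y$, and our estimator then reaches mean square error $\mathcal O(\epsilon^2)$ at expected cost $\mathcal O(\epsilon^{-2})$. The construction is possible because, under (C1)--(C2), altering the data on a set of small measure can barely lower the likelihood, however large the alteration is.

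Section \ref{sec:review} collects the tools and Section \ref{sec:method} describes the estimator. Section \ref{sec:theory} proves the characterization and the cost bounds. Examples are in Section \ref{sec:examples} and the supporting lemmata are in the appendix.

\section{Review of Relevant Methodology}\label{sec:review}

We fix notation, write $\gamma_T(\varphi)$ as a pathwise function of the data, and recall a signed estimator of that function. We then recall coupled sums and Bernoulli factories.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $^*$ for transposition, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the norm of $\mathbb L_2[0,T]$. The bounded Borel maps $[0,T]\to\R^{d_y}$ form the space $\mathcal B$. The centred Gaussian density with covariance $\Sigma$ is $\mathsf n(\cdot\,;\Sigma)$. Constants $c,C\in(0,\infty)$ depend only on the model, $\varphi$ and $T$, and may vary between occurrences.

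Put $a=\sigma\sigma^*$, $H_s=h(X_s)$ and $\Dh^{(i)}=\frac12\tr(a\nabla^2h^{(i)})$. Then $\Lh=\nabla h\,b+\Dh$ and $dH_s=\Lh(X_s)ds+(\nabla h\,\sigma)(X_s)dW_s$. For $w\in\mathcal B$ set
\[
R(w)=\int_0^Tw_s^*\,dH_s,\qquad \mu_s=\E[\Lh(X_s)],\qquad \Sigma_s=\E[(\nabla h\,a\,\nabla h^*)(X_s)].
\]

An \emph{estimator} has auxiliary randomness $U$, independent of $(X,Y)$, and reads $Y$ at successive times. Each time, the decision to stop, and the output $\hat\gamma=\hat\gamma(U,Y)$ are measurable functions of $U$ and the values read so far. It must stop almost surely. The set of times read is $\mathcal T$, and its cardinality is $N$. The estimator \emph{reads in $S$} if $\mathcal T\subset S$, is \emph{non-negative} if $\hat\gamma\ge0$, and is \emph{unbiased} if $\Eb[\hat\gamma|\mathcal Y_T]=\gamma_T(\varphi)$, each almost surely. Our negative results allow unlimited computation. In upper bounds we charge one unit for a reading, a standard random variate, an elementary operation on reals, or an evaluation of $b,\sigma,\varphi,h,\nabla h,\nabla^2h$.

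\subsection{Robust Model}\label{sec:model}

The first assumption below is that of \cite{rj}.
\begin{itemize}
\item[(\textbf{D1})] $b,\sigma,h$ are bounded and Lipschitz, and $a$ is uniformly elliptic.
\item[(\textbf{D2})] $h$ has bounded continuous derivatives up to order three. For every $v\ne0$, the set $\{x:v^*h(x)=v^*h(x_*)\}$ is Lebesgue-null.
\end{itemize}
The second part of (D2) holds if $h$ is real analytic and $1,h^{(1)},\dots,h^{(d_y)}$ are linearly independent. Under (D1), $X_s$ has an everywhere positive density for $s>0$, by \cite{aronson} and Girsanov's theorem. With (D2), $\Sigma_s$ is therefore positive definite for $s>0$.

For $f,z\in\mathcal B$ define
\begin{equation}\label{eq:F}
F(f,z)=\E\Big[\varphi(X_T)\exp\Big\{\int_0^T\big(f_s^*H_s-\tfrac12|H_s|^2\big)ds+R(z)\Big\}\Big].
\end{equation}
Fix a partition $0=t_0<\dots<t_\ell=T$ with mesh $\Delta$ and $t_1,\dots,t_\ell\in S$. Let $\bar Y$ be the piecewise linear interpolant of $Y$ on it. Integration by parts gives Clark's robust representation (see \cite{cc}) in the form
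\begin{equation}\label{eq:robust}
\gamma_T(\varphi)=F(f,z)\quad\text{almost surely, where } f=d\bar Y/ds,\quad z=\bar Y-Y.
\end{equation}
After $\ell$ readings $f$ is known, and each value of $z$ costs one more. By Girsanov's theorem,
\begin{equation}\label{eq:FK}
F(f,z)=\E\Big[\varphi(X^z_T)\exp\int_0^TV_s(X_s^z)\,ds\Big],
\end{equation}
where $X^z$ solves the signal equation with $b$ replaced by $b^z$, and
\[
b_s^z=b+a\nabla h^*z_s,\qquad V_s=f_s^*h-\tfrac12|h|^2+z_s^*\Lh+\tfrac12|\sigma^*\nabla h^*z_s|^2 .
\]

\subsection{Parametrix Estimators}

The expectation \eqref{eq:FK} can be estimated by randomizing its parametrix series \cite{bk,ak}. We use a bounded version with the same law of times as in \cite{bjl}. Let $\bar a$ be at least twice every eigenvalue of every $a(x)$, and put
\begin{gather*}
\tilde p_t(x,x')=\mathsf n(x'-x;t\,a(x')),\qquad q_t(x,x')=\mathsf n(x'-x;t\bar aI),\\
\Theta_{s,t}(x,x')=\tfrac12\tr\{(a(x)-a(x'))\nabla_x^2\tilde p_t(x,x')\}+\nabla_x\tilde p_t(x,x')\,b_s^z(x)+V_s(x)\tilde p_t(x,x').
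\end{gather*}
Algorithm \ref{alg:seed} generates a \emph{seed} $\xi$, whose law does not depend on the data. With $c_m=(\pi T)^{m/2}/\Gamma(1+m/2)$, set
\[
\Psi(f,z,\xi)=2^{m+1}c_m\,\varphi(x_{m+1})\,\frac{\tilde p_{\delta_0}(x_0,x_1)}{q_{\delta_0}(x_0,x_1)}\prod_{k=1}^m\frac{\sqrt{\delta_k}\,\Theta_{s_k,\delta_k}(x_k,x_{k+1})}{q_{\delta_k}(x_k,x_{k+1})}.
\]
This uses $z$ only at $s_1,\dots,s_m$. It has mean $F(f,z)$ (Lemma \ref{lem:par}), but may have either sign.

\begin{algorithm}[H]
\begin{enumerate}
\item Draw $m\ge0$ with probability $2^{-m-1}$. Draw $(\delta_0,\dots,\delta_m)/T$ from the Dirichlet$(1,\frac12,\dots,\frac12)$ law, with $\delta_0=T$ if $m=0$. Put $s_k=\delta_0+\dots+\delta_{k-1}$.
\item Put $x_0=x_*$ and draw $x_{k+1}\sim q_{\delta_k}(x_k,\cdot)$ for $0\le k\le m$.
\item Run independent trials, the $k$th succeeding with probability $\theta/k$. Let $M$ be the index of the first success, and draw $M$ independent uniform points of $[0,T]$. These points and $s_1,\dots,s_m$ are the \emph{times} of the seed.
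\end{enumerate}
\caption{Generating a Seed, with Parameter $\theta\in(0,1]$.}\label{alg:seed}
\end{algorithm}

Step 3 is there to probe the data. As in the fractional power factory of \cite{mendo}, $\E[x^M]=1-(1-x)^\theta$. Hence, for Borel $A\subset[0,T]$,
\begin{equation}\label{eq:hit}
\mathbb P(\xi\text{ has a time in }A)\ge(|A|/T)^\theta .
\end{equation}
If $\theta=1$ then $M=1$ and a seed has finite expected size.

\subsection{Coupled Sums and Bernoulli Factories}\label{sec:bf}

If $L$ is a random level and $Q_j=\mathbb P(L\ge j)$, the coupled sum $\sum_{j\le L}(F_j-F_{j-1})/Q_j$ of \cite{mcleish,rg} removes the bias from a sequence of approximations $F_j$. In \cite{rj} the law of $L$ is chosen in advance. Ours will depend on the data and will be unknown to the algorithm.

We use one Bernoulli factory, due to Huber \cite[Theorem 1]{huber}. \emph{Given $\varepsilon\in(0,1)$ and independent coins with unknown success probability $p$ satisfying $2p\le1-\varepsilon$, it returns a coin with success probability $2p$, using at most $19/\varepsilon$ input coins on average.} Its remaining work is proportional to the number of coins used.

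\section{Method for Non-Negative Unbiased Estimation}\label{sec:method}

Take $f,z$ from \eqref{eq:robust}. Use $\theta=1$ if $\nabla h(x_*)$ has rank $d_y$, and $\theta=1/8$ otherwise. Our levels truncate the size of $z$ and involve no time step. For $j\ge0$, let $z^j_s$ be the projection of $z_s$ onto the centred ball of radius $2^j$, and put
\[
F_j=F(f,z^j),\qquad\Psi_j(\xi)=\Psi(f,z^j,\xi),\qquad F_{-1}=\Psi_{-1}=0 .
\]
Let $E_0$ be the set of all seeds. For $j\ge1$, let $E_j$ be the set of seeds having a time $s$ with $|z_s|>2^{j-1}$. These sets decrease, and $\Psi_j=\Psi_{j-1}$ off $E_j$. To \emph{draw from $E_j$} means to generate fresh seeds until one lies in $E_j$. For a sufficiently large constant $C_0$, depending only on the model, $\varphi$ and $T$, set
\[
K_j=\exp\{C_0(\|f\|+4^j)\},\qquad n_{j+1}=\lceil2^{j+2}K_0K_j\rceil,\qquad D_j=(2j+1)K_j .
\]
Algorithm \ref{alg:main} moves up a level whenever its probes find that the current truncation alters the data. At the level where it stops, Algorithm \ref{alg:signed} supplies bounded signed estimates of the coupled sum. We will show that this sum has a known positive lower bound, so that the factory can remove the sign.

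\begin{algorithm}[H]
\begin{enumerate}
\item For $1\le i\le k$, draw repeatedly from $E_{i-1}$ until the result lies in $E_i$. Put $I_i=1$ if the number of these draws is congruent to $1$ modulo $n_i$, and $I_i=0$ otherwise.
\item For $0\le j\le k$, draw a fresh $\xi_j$ from $E_j$.
\item Return $\Xi_k=\sum_{j=0}^k\big(\prod_{i=1}^jI_i\big)\,[\Psi_j-\Psi_{j-1}](\xi_j)$.
\end{enumerate}
\caption{A Signed Estimate of the Coupled Sum at Level $k$.}\label{alg:signed}
\end{algorithm}

\begin{algorithm}[H]
\begin{enumerate}
\item Read $Y$ at $t_1,\dots,t_\ell$ and set $k=0$.
\item Draw $n_{k+1}$ seeds from $E_k$. If any lies in $E_{k+1}$, increase $k$ by one and repeat this step. Otherwise set $L=k$.
\item Run the factory of Section \ref{sec:bf} with $\varepsilon=1/(2K_0D_L)$. For each input coin, generate a fresh $\Xi_L$ and declare success with probability $(D_L-\Xi_L)/(2D_L)$.
\item Return $\hat\gamma=0$ if the factory returns a success, and $\hat\gamma=D_L$ otherwise.
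\end{enumerate}
\caption{The Non-Negative Unbiased Estimator of $\gamma_T(\varphi)$.}\label{alg:main}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Existence and Non-Existence}

We first verify the algorithm. Let $J$ be the least $j\ge0$ with $\|z\|\le2^j$, so that $z^J=z$.

\begin{prop}\label{prop:valid}
Assume (D1)--(D2) and (C1)--(C3). For every continuous data path, Algorithm \ref{alg:main} almost surely stops and reads in $S$. Its output lies in $[0,D_J]$ and has mean $F(f,z)$.
\end{prop}

\begin{proof}
Fix the data. The times of a seed have densities, so they lie in $S$ almost surely. Put $p_j=\mathbb P(\xi\in E_j)$. By continuity of $z$ and \eqref{eq:hit}, $p_j>0$ for $j\le J$, while $p_{J+1}=0$. For $i<k$, the function $z^k-z^i$ vanishes off $\{|z|>2^i\}$. So for large $C_0$, Lemmata \ref{lem:par}, \ref{lem:coer} and \ref{lem:lsc}, with \eqref{eq:hit}, give
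\begin{equation}\label{eq:three}
|\Psi_k|\le K_k,\qquad F_k\ge1/K_0,\qquad F_k-F_i\ge-K_i\,p_{i+1}\quad(i<k).
\end{equation}

For $1\le i\le J$, let $r_i=p_i/p_{i-1}$ and $\rho_i=1-(1-r_i)^{n_i}\ge r_i$. Then $L\le J$, and $Q_k=\mathbb P(L\ge k)=\rho_1\cdots\rho_k$ for $k\le J$. Define the coupled sum and apply summation by parts:
\[
\widetilde F_k:=\sum_{j=0}^k\frac{F_j-F_{j-1}}{Q_j}=F_k+\sum_{i=0}^{k-1}(F_k-F_i)\Big(\frac1{Q_{i+1}}-\frac1{Q_i}\Big).
\]
The first form gives $\E[\widetilde F_L]=F_J=F(f,z)$. The second gives positivity. Write $r,\rho,n$ for $r_{i+1},\rho_{i+1},n_{i+1}$. Since $p_i\le Q_i$,
\[
p_{i+1}\Big(\frac1{Q_{i+1}}-\frac1{Q_i}\Big)=\frac{p_i}{Q_i}\,\frac{r(1-\rho)}{\rho}\le\frac{(1-r)^n}{\sum_{u=0}^{n-1}(1-r)^u}\le\frac1n .
\]
By \eqref{eq:three}, therefore,
\begin{equation}\label{eq:pos}
\widetilde F_k\ge\frac1{K_0}-\sum_{i\ge0}\frac{K_i}{n_{i+1}}\ge\frac1{2K_0}.
\end{equation}

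In Algorithm \ref{alg:signed}, the $i$th number of draws is geometric with parameter $r_i$. Thus $\E[I_i]=r_i/\rho_i$ and $\E[I_1\cdots I_j]=p_j/Q_j$. Also $[\Psi_j-\Psi_{j-1}](\xi_j)$ has mean $(F_j-F_{j-1})/p_j$. By independence $\E[\Xi_k]=\widetilde F_k$, and $|\Xi_k|\le D_k$. Given $L=k$, the input coins therefore satisfy $2p=1-\widetilde F_k/D_k\le1-\varepsilon$, by \eqref{eq:pos}. The factory stops and $\E[\hat\gamma|L]=\widetilde F_L$.
\end{proof}

Our main result says that no estimator of any kind can do without (C1)--(C3).

\begin{thm}\label{thm:main}
Assume (D1)--(D2). A non-negative unbiased estimator of $\gamma_T(\varphi)$ that reads in $S$ exists if and only if (C1), (C2) and (C3) hold.
\end{thm}

\begin{proof}
Sufficiency is Proposition \ref{prop:valid} and \eqref{eq:robust}. Suppose conversely that such an estimator exists. Lemma \ref{lem:pert}, parts 1 and 2, applied with $f=0$ and $A=(0,\delta)$, gives
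\begin{equation}\label{eq:start}
\liminf_{\delta\downarrow0}\ \inf_{v\in\R^{d_y}}\E\big[\varphi(X_T)e^{v^*(H_\delta-H_0)}\big]\ge\E[\varphi(X_T)]>0 .
\end{equation}

\emph{(C1).} If it fails, there is $v$ with $v^*\nabla h(x_*)=0$ and $v^*\Lh(x_*)=-1$. Put $\chi_\delta=v^*(H_\delta-H_0)/\delta$. Then $\E[\chi_\delta]\to-1$ and $|\chi_\delta|\le C|X_\delta-x_*|^2/\delta$. As $b$ and $\sigma$ are bounded, $\sup_{\delta\le T}\E[e^{c|\chi_\delta|}]<\infty$ for some $c>0$. Moreover $\E[\varphi(X_T)|X_\delta]\to\E[\varphi(X_T)]$ in $\mathbb L_2$. For small $t>0$, Taylor's formula gives
\[
\limsup_{\delta\downarrow0}\E[\varphi(X_T)e^{t\chi_\delta}]\le(1-t)\E[\varphi(X_T)]+Ct^2<\E[\varphi(X_T)],
\]
contradicting \eqref{eq:start}.

\emph{(C2).} If it fails, there is $v\ne0$ with $v^*h\le v^*h(x_*)$ everywhere. By (D2), $v^*(H_\delta-H_0)<0$ almost surely. Taking large multiples of $v$ shows that the infimum in \eqref{eq:start} is zero for every $\delta$, a contradiction.

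\emph{(C3).} Fix $v\ne0$. If $T\notin S$, apply Lemma \ref{lem:pert}, part 1, to $\pm g_n$, where $g_n(s)=v(1-n(T-s))^+$. The sets $\{g_n\ne0\}$ decrease to $\{T\}$, and $\int H^*dg_n\to v^*H_T$ boundedly. Part 3 of the lemma gives $v^*H_T=0$ almost surely. So $v^*h$ is constant, contrary to (D2).

If $|S|<T$, choose a compact $A\subset(0,T)\setminus S$ with $|A|>0$. For $t\ge\min A$, put $A_t=A\cap[0,t]$ and $g_n(s)=-v(1-n\operatorname{dist}(s,A_t))^+$. The sets $\{g_n\ne0\}$ decrease to $A_t$. For large $n$ we have $\int H^*dg_n=R(-g_n)$. This converges in $\mathbb L_2$ to $R(v\I_{A_t})$, with exponential moments of every order bounded in $n$. Parts 1 and 3 of the lemma give $R(v\I_{A_t})=0$ for all such $t$. The quadratic variation of this continuous semimartingale in $t$ then vanishes. But its mean at $T$ is $\int_Av^*\Sigma_sv\,ds>0$.
\end{proof}

For grids, the obstruction needs nothing beyond the assumption of \cite{rj}.

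\begin{prop}\label{prop:grid}
Assume (D1) and that $h$ is not constant. If $S$ is countable, no non-negative unbiased estimator of $\gamma_T(\varphi)$ reads in $S$.
\end{prop}

\begin{proof}
Suppose one does. Let finite sets $S_n$ increase to $S$, and apply Lemma \ref{lem:pert}, part 2, to $A_n=(0,T)\setminus S_n$ and $\pm v$. The increments telescope to $\chi=v^*(H_T-H_0)$, and the error term tends to zero by part 1. Part 3 gives $\chi=0$ for every $v$, so $h$ is constant.
\end{proof}

\subsection{Discussion of Costs}

Drawing from $E_k$ takes $1/p_k$ seeds on average, which may be very large. However, it is needed only with a probability that is at most a known multiple of $p_k$. A similar cancellation is used for division factories in \cite{pn}.

\begin{prop}\label{prop:cost}
In the setting of Proposition \ref{prop:valid}, there is $C$, independent of the partition, such that
\[
\hat\gamma\le\mathcal K:=\exp\{C(1+\|f\|^{4/3}+\|z\|^2)\}.
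\]
If $\nabla h(x_*)$ has rank $d_y$, the expected cost given the data is at most $\ell\mathcal K$. For each $q<\infty$, $\mathcal K$ has a finite $q$th moment under both $\Pb$ and $\mathbb P$ once $\Delta$ is small enough.
\end{prop}

\begin{proof}
Since $2^J\le1+2\|z\|$, we have $D_J\le\mathcal K$. At level $k$, step 2 uses $n_{k+1}/p_k$ seeds on average, and one copy of $\Xi_k$ uses at most $(2k+1)/p_k$. By Wald's identity, step 3 uses on average at most $38K_0D_k(2k+1)/p_k\le Cn_{k+1}/p_k$ seeds. Since $\rho_i\le n_ir_i$, we have $Q_k/p_k\le n_1\cdots n_k$. The expected number of seeds is thus at most
\[
C\sum_{k=0}^J\frac{Q_kn_{k+1}}{p_k}\le C\,n_1\cdots n_{J+1}\le\exp\{C((J+1)\|f\|+4^J)\}.
\]
Now $(J+1)\|f\|\le\|f\|^{4/3}+(J+1)^4$ and $(J+1)^4\le C4^J$. When $\theta=1$, the work on a seed is at most $C\ell(m+1)$, and Wald's identity gives the cost bound.

Under $\Pb$, $\|f\|$ has Gaussian tails, and $z$ is a Brownian bridge on each cell. Hence $\Pb(\|z\|>x)\le2d_y\ell\exp\{-2x^2/(d_y\Delta)\}$, which gives the moments under $\Pb$. Those under $\mathbb P$ follow by Cauchy--Schwarz, as $d\mathbb P/d\Pb\in\mathbb L_2(\Pb)$.
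\end{proof}

So whenever a non-negative unbiased estimator exists, there is one with finite variance. In the full rank case, an average of $\lceil\epsilon^{-2}\rceil$ copies has mean square error $\mathcal O(\epsilon^2)$ and expected cost $\mathcal O(\epsilon^{-2})$. The unbiased estimators of \cite{rj} have infinite expected cost and complexity $\epsilon^{-3}$ up to logarithms. They do need fewer assumptions, and they run recursively in time. Our constants are very large, and we make no claim of practical efficiency.

Without full rank, our seeds have infinite expected size. The next bound shows that some loss is unavoidable there (see Section \ref{sec:examples}).

\begin{prop}\label{prop:lower}
Assume (D1)--(D2). Every non-negative unbiased estimator of $\gamma_T(1)$ satisfies
\[
\Eb[\hat\gamma N]\ge\frac12\int_0^T\mu_s^*\Sigma_s^{-1}\mu_s\,ds .
\]
\end{prop}

\begin{proof}
We may assume that the measure $\nu(A)=\Eb[\hat\gamma\,\#(\mathcal T\cap A)]$ is finite. For $s\in(0,T)$, Lemma \ref{lem:pert}, part 2, and It\^o's formula give
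\[
\nu((s,s+\delta))\ge1-\E[e^{v^*(H_{s+\delta}-H_s)}]=-\delta\big(v^*\mu_s+\tfrac12v^*\Sigma_sv\big)+o(\delta).
\]
Take $v=-\Sigma_s^{-1}\mu_s$. By Lebesgue's differentiation theorem, the absolutely continuous part of $\nu$ has density at least $\frac12\mu_s^*\Sigma_s^{-1}\mu_s$.
\end{proof}

\section{Examples}\label{sec:examples}

If $d_y\le d_x$, a generic $h$ has full rank at $x_*$ and the rate $\epsilon^{-2}$ is attained. If $d_y>d_x$, the range of $\nabla h(x_*)$ is a proper subspace. Then (C1) generically fails, and no non-negative unbiased estimator exists at any cost. The phase sensor $h(x)=(\cos x,\sin x)$ is an example, for every $x_*$.

For $d_x=d_y=1$ and $S=[0,T]$, the answer does not depend on $b$ or $\sigma$. An estimator exists exactly when either $h'(x_*)\ne0$, or $h'(x_*)=h''(x_*)=0$ and $x_*$ is not a global extremum of $h$. With $x_*=0$:
\begin{center}
\begin{tabular}{ll}
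\hline
$h(x)$ & Non-negative unbiased estimator\\\hline
$\sin x$ & exists, with finite variance and finite expected cost\\
$\sin^2x\cos x$ & none, as (C1) fails\\
$\sin^3x$ & exists, with finite variance\\
$\sin^4x$ & none, as (C2) fails\\
$\sin^4x\cos x$ & exists, with finite variance\\\hline
\end{tabular}
\end{center}
In the last row, take $X=W$ and $\varphi=1$. Then $\mu_s\sim6s$ and $\Sigma_s\sim240s^3$ as $s\downarrow0$, so Proposition \ref{prop:lower} forces $\Eb[\hat\gamma N]=\infty$. No non-negative unbiased estimator can then have both its output and its conditional expected cost bounded by a square-integrable function of the data. Hence the rank condition in Proposition \ref{prop:cost} cannot simply be dropped. We have not determined the best possible cost in the degenerate cases.

\appendix
\section{Proofs}

In Lemmata \ref{lem:par}--\ref{lem:lsc} we assume (D1)--(D2). The functions $f,z\in\mathcal B$ are arbitrary, $\kappa\ge1$ satisfies $\|f\|+\|z\|^2\le\kappa^2$, and $K$ stands for $e^{C\kappa^2}$ with varying $C$. We abbreviate $F(f,z)$ to $F(z)$. The supremum norm and Lipschitz constant of $b^z_s$ are at most $C\kappa$, and those of $V_s$ are at most $C\kappa^2$.

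\begin{lem}\label{lem:par}
We have $|\Psi(f,z,\xi)|\le K$ and $\E[\Psi(f,z,\xi)]=F(z)$.
\end{lem}

\begin{proof}
Since $a$ is Lipschitz and uniformly elliptic, differentiating the Gaussian density gives
\[
\tilde p_t\le Cq_t,\qquad|\Theta_{s,t}|\le C(\kappa t^{-1/2}+\kappa^2)q_t\le C\kappa t^{-1/2}e^{\kappa^2t}q_t .
\]
So $|\Psi|\le Ce^{\kappa^2T}(C\kappa^2)^{m/2}/\Gamma(1+m/2)\le K$, because $x^\alpha\le\Gamma(1+\alpha)e^x$ for $x,\alpha\ge0$.

For bounded continuous $g$, put $\mathsf u_t(g)=\E[g(X_t^z)\exp\int_0^tV_s(X_s^z)ds]$. The function $\tilde p_t(g)(x)=\int\tilde p_t(x,x')g(x')dx'$ is smooth for $t>0$, and tends to $g$ boundedly and locally uniformly as $t\downarrow0$. Also $\partial_t\tilde p_t=\frac12\tr(a(x')\nabla_x^2\tilde p_t)$. It\^o's formula for $\tilde p_{t-s}(g)(X_s^z)\exp\int_0^sV_r(X_r^z)dr$, with $s\uparrow t$, yields
\[
\mathsf u_t(g)=\tilde p_t(g)(x_*)+\int_0^t\mathsf u_s\big(\Theta_{s,t-s}(g)\big)ds .
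\]
Each $\Theta_{s,t-s}(g)$ is bounded and continuous, so we may iterate, starting from $\mathsf u_T(\varphi)=F(z)$. The remainder after $m$ steps is at most $K(C\kappa)^mc_m\to0$. Hence
\[
F(z)=\sum_{m\ge0}\int_{0<s_1<\dots<s_m<T}\int\tilde p_{\delta_0}(x_*,x_1)\prod_{k=1}^m\Theta_{s_k,\delta_k}(x_k,x_{k+1})\,\varphi(x_{m+1})\,dx_{1:m+1}\,ds_{1:m}.
\]
Given $m$, the times $s_{1:m}$ of a seed have density $c_m^{-1}\prod_{k=1}^m\delta_k^{-1/2}$. The series is therefore $\E[\Psi]$.
\end{proof}

Let $F_{s,x}(z)$ denote \eqref{eq:F} for the signal started from $x$ at time $s$, with integrals over $[s,T]$.

\begin{lem}\label{lem:reg}
For all $s\in[0,T]$, $x,x'\in\R^{d_x}$ and $w\in\mathcal B$:
\begin{enumerate}
\item $K^{-1}\le F_{s,x}(z)\le K$;
\item $|F_{s,x}(z)-F_{s,x'}(z)|\le K|x-x'|$ and $|F_{s,x}(z)-F_{0,x}(z)|\le K\sqrt s$;
\item the derivative of $t\mapsto F_{s,x}(z+tw)$ at $0$ has modulus at most $K\int_s^T|w|$;
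\item $\log F_{s,x}(z+w)\ge\log F_{s,x}(z)-K\int_s^T|w|$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from \eqref{eq:FK}. If $\|z'-z\|\le1$, replacing $z$ by $z'$ changes $b_r^z$ and $V_r$ by at most $C\kappa|z'_r-z_r|$. Drive $X^z$ from $(s,x)$ and $X^{z'}$ from $(s,x')$ by the same Brownian motion. Gronwall's lemma gives $\sup_r\E[|X_r^z-X_r^{z'}|^2]^{1/2}\le K(|x-x'|+\int_s^T|z-z'|)$. By \eqref{eq:FK}, a bound of the same form holds for $|F_{s,x}(z)-F_{s,x'}(z')|$. This proves part 3 and the first half of part 2. The second half follows from $F_{0,x}(z)=\E[F_{s,X_s^z}(z)\exp\int_0^sV_r(X_r^z)dr]$ and $\E|X_s^z-x|\le C\kappa\sqrt s$, where $X^z_0=x$. By H\"older's inequality in \eqref{eq:F}, $t\mapsto\log F_{s,x}(z+tw)$ is convex. It lies above its tangent at $0$, which gives part 4.
\end{proof}

We next use a standard entropy inequality; see \cite{mn} for its role in filtering. Let $\Q$ be the law on $[0,t]$ of the signal with $b$ replaced by a drift $u(s,x)$ that is Lipschitz and of linear growth in $x$, uniformly in $s$. By Girsanov's theorem and Jensen's inequality, every $\Q$-integrable functional $\Phi$ of the path on $[0,t]$ satisfies
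\begin{equation}\label{eq:ent}
\log\E[e^\Phi]\ge\E_\Q[\Phi]-C\,\E_\Q\int_0^t(1+|u(s,X_s)|^2)ds .
\end{equation}
Under (C1), we fix $u_0\in\R^{d_x}$ with $\nabla h(x_*)u_0+\Dh(x_*)=0$. A bounded Borel function $\lambda:[0,T]\to[1,\infty)$ is \emph{admissible} if $\int_0^s\lambda^2\le2s$ for all $s$. The following is the main estimate.

\begin{lem}\label{lem:coer}
Assume (C1)--(C2). For every $w\in\mathcal B$ and every admissible $\lambda$,
\[
\log\E[e^{R(w)}]\ge c\int_0^Ts^{1/4}\lambda_s|w_s|\,ds-C .
\]
Consequently $\log F(w)\ge c\int_0^Ts^{1/4}\lambda_s|w_s|ds-C(1+\|f\|)$.
\end{lem}

\begin{proof}
\emph{Step 1: tracking a path.} Let $\psi$ be a Lipschitz path in $\R^{d_x}$ with $\psi_0=x_*$, and let $\beta\ge1$. Put
\[
\omega_s=\frac{1-e^{-2\beta s}}{2\beta}\le\sqrt{s/\beta},\qquad\iota_s=\int_0^se^{-2\beta(s-r)}|\dot\psi_r|\,dr,\qquad\zeta_s=X_s-\psi_s-\omega_su_0 .
\]
Let $\Q$ correspond to the drift $u=\dot\psi_s+\dot\omega_su_0-\beta\zeta_s$. Under $\Q$ we have $\zeta_s=\int_0^se^{-\beta(s-r)}\sigma(X_r)dW_r$, with $W$ now a $\Q$-Brownian motion. So $\E_\Q[\zeta_s]=0$ and $\E_\Q|\zeta_s|^p\le C\omega_s^{p/2}$ for $p=1,2,3$. By Fubini's theorem,
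\[
\dot\omega_s|\psi_s-x_*|+2\beta\int_0^se^{-2\beta(s-r)}|\psi_s-\psi_r|\,dr\le\iota_s .
\]
Since $\beta\omega_s\le\frac12$ and $a$ is Lipschitz, it follows that
\[
\beta\,\E_\Q[\zeta_s\zeta_s^*]=\beta\int_0^se^{-2\beta(s-r)}\E_\Q[a(X_r)]dr=\beta\omega_sa(\psi_s)+\mathcal O(\sqrt{\omega_s}+\iota_s).
\]
Here and below, the implied constants do not depend on $\beta$ or $\psi$. The derivative of $\E_\Q[H_s]$ is the sum of the four left sides in
\begin{align*}
\E_\Q[\nabla h(X_s)]\dot\psi_s&=\nabla h(\psi_s)\dot\psi_s+\mathcal O(\sqrt{\omega_s}\,|\dot\psi_s|),\\
\E_\Q[\Dh(X_s)]&=\Dh(\psi_s)+\mathcal O(\sqrt{\omega_s}),\\
\dot\omega_s\E_\Q[\nabla h(X_s)]u_0&=-\dot\omega_s\Dh(\psi_s)+\mathcal O(\sqrt{\omega_s}+\iota_s),\\
-\beta\,\E_\Q[\nabla h(X_s)\zeta_s]&=-2\beta\omega_s\Dh(\psi_s)+\mathcal O(\sqrt{\omega_s}+\iota_s).
\end{align*}
The third line uses the choice of $u_0$. For the fourth, expand $\nabla h$ to first order about $\psi_s+\omega_su_0$ and use the moments of $\zeta_s$ above. The $\Dh$ terms cancel, because $\dot\omega_s+2\beta\omega_s=1$. So \eqref{eq:ent} gives
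\begin{equation}\label{eq:track}
\log\E[e^{R(w)}]\ge\int_0^Tw_s^*\nabla h(\psi_s)\dot\psi_s\,ds-C\int_0^T|w_s|\big\{\sqrt{\omega_s}(1+|\dot\psi_s|)+\iota_s\big\}ds-C(\beta+\|\dot\psi\|_2^2).
\end{equation}

\emph{Step 2: a random path.} There are finitely many points $y_i\in\R^{d_x}$ and probabilities $\alpha_i>0$ with
\begin{equation}\label{eq:points}
\sum_i\alpha_ih(y_i)=h(x_*),\qquad\sum_i\alpha_i\nabla h(y_i)\nabla h(y_i)^*\ge c_1I,\quad c_1>0 .
\end{equation}
Indeed, no $v^*h$ with $v\neq0$ is constant, so finitely many points make the second sum positive definite. Give these points a small total weight. By (C2), further points can then be added to obtain the first identity.

Draw $i$ with probabilities $\alpha_i$ and, independently, $\tau$ with density $c_T\tau^{1/4}$ on $(0,T)$. Write $\E'$ for the average over $(i,\tau)$. Fix $\eta,\varepsilon\in(0,1)$, and let $e_s=w_s/|w_s|$, with $e_s=0$ where $w_s=0$. Define $\psi$ on $[0,T]$ by $\psi_0=x_*$ and
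\[
\dot\psi_s=\frac{y_i-x_*}{\eta\tau}\,\I_{[\tau,(1+\eta)\tau]}(s)+\frac{\varepsilon\lambda_s}{\tau}\nabla h(y_i)^*e_s\,\I_{[2\tau,3\tau]}(s).
\]
The path first travels to $y_i$. By admissibility and Cauchy--Schwarz, it then stays within $C\varepsilon$ of $y_i$. Direct integration gives
\[
\E'|\dot\psi_s|\le C\lambda_s,\qquad\E'[\iota_s]\le C\|\lambda\|_2\sqrt{\omega_s}\le C\sqrt{\omega_s},\qquad\E'\|\dot\psi\|_2^2\le\frac C\eta\,\E'[\tau^{-1}]\le\frac C\eta .
\]

Let $\bar h(r)=\sum_i\alpha_ih(x_*+\min(r,1)(y_i-x_*))-h(x_*)$. By \eqref{eq:points}, it vanishes for $r\ge1$. The first phase contributes to $\E'[\nabla h(\psi_s)\dot\psi_s]$ the derivative in $s$ of
\[
\int_0^sc_T\tau^{1/4}\,\bar h\Big(\frac{s-\tau}{\eta\tau}\Big)d\tau=c_Ts^{5/4}\int_{1/(1+\eta)}^1t^{1/4}\,\bar h\Big(\frac{1-t}{\eta t}\Big)dt .
\]
This derivative has modulus at most $C\eta s^{1/4}$. The second phase contributes to $w_s^*\E'[\nabla h(\psi_s)\dot\psi_s]$ at least
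\[
\varepsilon(c_1-C\varepsilon)\lambda_s|w_s|\int_{s/3}^{s/2}c_T\tau^{-3/4}d\tau .
\]
Fix $\varepsilon$ so small that this equals $c_2s^{1/4}\lambda_s|w_s|$ with $c_2>0$. Averaging \eqref{eq:track}, and using $\lambda\ge1$ and $\sqrt{\omega_s}\le(s/\beta)^{1/4}$, we obtain
\[
\log\E[e^{R(w)}]\ge(c_2-C\eta-C\beta^{-1/4})\int_0^Ts^{1/4}\lambda_s|w_s|\,ds-C(\beta+1/\eta).
\]
Choose $\eta$ small and $\beta$ large. The bound on $F$ follows because $h$ is bounded and $\inf\varphi>0$.
\end{proof}

\begin{lem}\label{lem:lsc}
Assume (C1)--(C2). If $w\in\mathcal B$ vanishes off a Borel set $A\subset[0,T]$, then
\[
F(z+w)\ge F(z)-K|A|^{1/8}.
\]
If $\nabla h(x_*)$ has rank $d_y$, then $F(z+w)\ge F(z)-K|A|$. In neither case does $K$ depend on $w$.
\end{lem}

\begin{proof}
Put $z'=z+w$. We may assume that $|A|>0$ and $F(z')\le F(z)\le K$.

\emph{General case.} Let $\delta=\sqrt{T|A|}\le T$. The function $\lambda=(1+\delta|A|^{-1}\I_{A\cap[\delta,T]})^{1/2}$ is admissible. Lemma \ref{lem:coer} gives $\int s^{1/4}\lambda|z'|\le K$, and hence also $\int s^{1/4}\lambda|w|\le K$. Therefore
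\begin{equation}\label{eq:small}
\int_0^\delta\sqrt s\,|z'_s|\,ds\le K\delta^{1/4},\qquad\int_\delta^T|w_s|\,ds\le K\delta^{-1/4}(|A|/\delta)^{1/2}\le K\delta^{1/4}.
\end{equation}
By the Markov property, $F(z')=\E[e^\Phi]$ with
\[
\Phi=\int_0^\delta\big(f_s^*H_s-\tfrac12|H_s|^2\big)ds+\int_0^\delta(z'_s)^*dH_s+\log F_{\delta,X_\delta}(z').
\]
Apply \eqref{eq:ent} on $[0,\delta]$ with the constant drift $u_0$. Then $\E_\Q|X_s-x_*|\le C\sqrt s$. The function $\nabla h\,u_0+\Dh$ is Lipschitz and vanishes at $x_*$, so $|\frac d{ds}\E_\Q[H_s]|\le C\sqrt s$. By Lemma \ref{lem:reg},
\[
\log F_{\delta,x}(z')\ge\log F(z)-K\Big(\sqrt\delta+|x-x_*|+\int_\delta^T|w|\Big).
\]
With \eqref{eq:small}, these bounds give $\log F(z')\ge\log F(z)-K\delta^{1/4}$. Now use $e^{-x}\ge1-x$ and $F(z)\le K$.

\emph{Full rank case.} Here $\Sigma_0$ is positive definite too, so $\Sigma_s\ge cI$ on $[0,T]$ by continuity. Let $t=\|w\|_2$. The martingale part of $R(w)$ has second moment at least $ct^2$ and fourth moment at most $Ct^4$. The drift part is bounded by $C|A|^{1/2}t$. By the Paley--Zygmund inequality, there is $c_3>0$ such that $\mathbb P(|R(w)|\ge c_3t)\ge2c_3$ whenever $|A|\le c_3$.

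Let $G$ be the random variable inside the expectation in \eqref{eq:F}. Since $\E|\log G|\le C\kappa^2$, Markov's inequality gives $\mathbb P(G<1/K)\le c_3$ for a suitable $K$. Use Lemma \ref{lem:reg}, part 3, and $e^x-1-x\ge c\min(x^2,|x|)$. For $|A|\le c_3$ we get
\[
F(z')-F(z)=\E[GR(w)]+\E\big[G\big(e^{R(w)}-1-R(w)\big)\big]\ge-K|A|^{1/2}t+K^{-1}\min(t^2,t).
\]
Fix one such $K$ with $K\ge\max(1/c_3,F(z))$. If $|A|\le K^{-4}$, the right side is non-negative for $t\ge1$ and is at least $-K^3|A|/4$ for $t\le1$. If $|A|>K^{-4}$, then $F(z')-F(z)\ge-K\ge-K^5|A|$.
\end{proof}

The last lemma adapts the rare perturbation argument of \cite[Theorem 2.1]{jt} to Cameron--Martin shifts. For $f\in\mathcal B$, let $\Pb_f$ have density $\exp\{\int f^*dY-\frac12\|f\|_2^2\}$ with respect to $\Pb$, and put
\[
G_f=\varphi(X_T)\exp\int_0^Tf_s^*H_s\,ds,\qquad\Pi_f(A)=\Eb_f\big[\hat\gamma\,\I_{\{\mathcal T\cap A\ne\emptyset\}}\big].
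\]

\begin{lem}\label{lem:pert}
Assume (D1), and let $\hat\gamma$ be a non-negative unbiased estimator that reads in $S$.
\begin{enumerate}
\item If $g:[0,T]\to\R^{d_y}$ is Lipschitz and $g(0)=0$, then $\E[G_fe^{\int H^*dg}]\ge\E[G_f]-\Pi_f(\{g\ne0\})$. Moreover $\Pi_f(A_n)\to0$ whenever $A_n$ decreases to a set disjoint from $S$.
\item If $A\subset(0,T)$ is a finite disjoint union of intervals $(s_i,s_i')$ and $v\in\R^{d_y}$, then
\[
\E\Big[G_f\exp\Big\{v^*\sum_i(H_{s_i'}-H_{s_i})\Big\}\Big]\ge\E[G_f]-\Pi_f(A).
\]
\item Let $\chi$ be a random variable with $\exp\{\pm\int f_n^*H\,ds\}\to e^{\pm\chi}$ in $\mathbb L_2$ for some $f_n\in\mathcal B$. If $\E[G_fe^{\pm\chi}]\ge\E[G_f]$ for all $f\in\mathcal B$ and both signs, then $\chi=0$ almost surely.
\end{enumerate}
\end{lem}

\begin{proof}
Conditioning first on $Y$ and then on $X$ gives $\Eb_f[\hat\gamma]=\Eb_f[\gamma_T(\varphi)]=\E[G_f]<\infty$. The law of $(U,Y+g)$ under $\Pb_f$ is that of $(U,Y)$ under $\Pb_{f+\dot g}$, and the latter measure is equivalent to $\Pb$. So under $\Pb_f$, the variable $\hat\gamma(U,Y+g)$ is almost surely defined and non-negative, with mean $\E[G_{f+\dot g}]=\E[G_fe^{\int H^*dg}]$. If $g$ vanishes at all times read in the run on $(U,Y)$, the run on $(U,Y+g)$ is identical. This proves the inequality in part 1. The limit follows by dominated convergence, since $\mathcal T$ is a finite subset of $S$.

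For part 2, take $g(s)=-v\min\{1,n\operatorname{dist}(s,\R\setminus A)\}$ in part 1. Let $n\to\infty$, using that $H$ is bounded and continuous.

For part 3, take $f=\mp f_n$ and let $n\to\infty$ to get $\E[G_0]\ge\E[G_0e^{\mp\chi}]$. Adding the two inequalities gives $\E[G_0(\cosh\chi-1)]\le0$, so $\chi=0$. In the applications above, the approximating functions are $f_n=\dot g_n$ in Theorem \ref{thm:main}, and $f_n=nv(\I_{(T-1/n,T)}-\I_{(0,1/n)})$ in Proposition \ref{prop:grid}.
\end{proof}

\end{document}
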